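\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\Large Optimal noise amplification in the reconstruction of short cosine sums from equidistant samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly bounded noise must be amplified when a sum of $M$ cosines with arbitrary frequencies in $[0,K]$ is reconstructed from $N>2M$ equidistant samples with step size $h<\pi/K$. The error is measured in the maximum norm on $[0,Nh]$, and no separation of the frequencies is assumed. For all such $M$, $N$ and $h$ we find the optimal amplification factor up to a factor $\mathcal O(N^3)$. For fixed $Kh$, $M\to\infty$, $N/M\to\infty$ and $\log N=M^{o(1)}$ we obtain the exact asymptotics of its logarithm. If $Kh\le 5\pi/6$, this logarithm is asymptotic to
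\[
\frac{4M^2}{N}+\frac{Kh}{2\pi}\log M .
\]
For $Kh>5\pi/6$ the worst frequencies move to the edge of the band, and the constant $4$ becomes $2/\sin(Kh)$ in the range where the first term dominates. The second term has no counterpart for polynomials and persists for $N\gg M^2$. The lower bounds hold for every algorithm, in particular for the ESPRIT and ESPIRA methods for cosine sums.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{model}
f(t)=\sum_{j=1}^M\gamma_j\cos(\phi_jt)
\end{equation}
have unknown real coefficients $\gamma_j$ and unknown frequencies $\phi_j\in[0,K]$, and suppose that we observe
\[
y_k=f\big(\tfrac{h(2k+1)}{2}\big)+\epsilon_k,\qquad k=0,\ldots,N-1,\qquad N>2M.
\]
Derevianko, Plonka and Razavi \cite{DPR} ask how $f$ can be reconstructed from these data in a stable way. They develop ESPRIT and ESPIRA algorithms for this model, prove that exact data are recovered exactly, and study noise numerically. One of their error measures is the maximal error on $[0,Nh]$. We are interested in the limits of all such methods, and pose three problems.
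\begin{description}
\item{1.} By which factor must an algorithm amplify the noise, if the error is measured in the maximum norm on $[0,Nh]$?
\item{2.} Which frequencies are the worst ones, and how does this depend on $h$?
\item{3.} On which part of $[0,Nh]$ does the amplification occur?
\end{description}
For the step size $h=\pi/K$ of \cite{DPR}, the answer to the first question is trivially infinity: as $\phi\uparrow K$, all samples of $\cos(\phi t)$ tend to zero, while its value at $0$ is one. We therefore assume that $\theta:=Kh<\pi$.

The parameters $\phi_j,\gamma_j$ cannot be recovered stably when frequencies collide, see e.g.\ \cite{Moi,BGY}. This does not settle our problems, which concern the function $f$. The closest earlier results deal with polynomials. Coppersmith and Rivlin \cite{CR} showed that a polynomial of degree $n$ which is bounded by one at $N$ equidistant points can grow like $\exp(cn^2/N)$ between them, and not faster, apart from the value of $c$. Precise estimates are due to Rakhmanov \cite{Rak}, and consequences for the stability of arbitrary algorithms were drawn in \cite{PTK,APS}. Even polynomials are limits of cosine sums, so a lower bound of the form $\exp(cM^2/N)$ is to be expected. These results give no upper bound for the nonlinear model \eqref{model}, and it turns out that polynomials are not always the worst case.

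For exponential sums with arbitrary real frequencies, inequalities that use the values on a whole interval were proved in \cite{CKPS,Erd}. Recently Zhang \cite{Zha} found the correct order of the exponent for extrapolation beyond that interval. Stable recovery from random, nonuniformly distributed samples is treated in \cite{CCSW}. For a prescribed finite set of samples there is the discrete Tur\'an--Nazarov inequality of \cite{FY}, applied to Prony systems in \cite{BSY}, whose constant is exponential in the number of terms however large $N$ is. We are not aware of an earlier sharp result for equidistant samples.

The paper is organized as follows. In Section 2 we show that, for noise with $|\epsilon_k|\le\sigma$, the best possible error lies between $\sigma\Lambda$ and $2\sigma\Lambda$ for a certain sampling constant $\Lambda$. We then bound the rational function which underlies ESPIRA by an average of harmonic functions, one for each frequency. In Section 3 we determine $\Lambda$ up to a factor $640N^3$ for all $N>2M$ and $\theta<\pi$. To this accuracy, a single cluster of frequencies is the worst case (Theorem \ref{thm:cluster}). For $\theta\le\pi/2$ the result is elementary. For example, $N=2M+1$ gives $\Lambda=16^M$ up to powers of $M$.

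Section 4 contains the main result, Theorem \ref{thm:main}. It gives the asymptotics of $\log\Lambda$ for fixed $\theta$, $M\to\infty$, $N/M\to\infty$ and $\log N=M^{o(1)}$. Under these assumptions,
\[
\log\Lambda\sim\begin{cases}
\dfrac{4M^2}{N}& \text{if } N\ll M^2/\log M,\ \theta\le 5\pi/6,\\[2ex]
\dfrac{2M^2}{N\sin\theta}& \text{if } N\ll M^2/\log M,\ \theta> 5\pi/6,\\[2ex]
\dfrac{\theta}{2\pi}\log M& \text{if } N\gg M^2/\log M.
\end{cases}
\]
The three lower bounds come from a cluster at $0$, a cluster at $K$, and randomly selected frequencies. The first two rates also hold for Gaussian and uniform random noise. Theorem \ref{thm:main} covers the transition between the cases as well, and it yields the width of the region near $t=Nh$ in which the amplification takes place.

From now on we rescale to $h=1$, so that the frequencies lie in $[0,\theta]$ with $0<\theta<\pi$. We write $t_k=k+\frac12$ and $f_k=f(t_k)$ for $k\in\mathbb Z$. The set of sums \eqref{model} with at most $m$ terms is denoted by $\cC_m$. Requiring exactly $m$ terms and frequencies below $\theta$, as in \cite{DPR}, would not change the suprema below. The open unit disk is denoted by $\mathbb D$.

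\section{Noise amplification and the rational structure of the samples}

\subsection{The best possible reconstruction error}

For integers $1\le m<N$ and $0\le s<N$ we put
\begin{equation}\label{Lambda}
\Lambda_s=\Lambda_s(m,N,\theta):=\sup\Big\{\max_{0\le t\le N-s}|f(t)|:\ f\in\cC_m,\ \max_{0\le k<N}|f_k|\le1\Big\},
\end{equation}
and $\Lambda:=\Lambda_0$. The constant function shows that $\Lambda_s\ge1$.

An algorithm is any map $\mathcal A$ from data vectors $\mathbf y=(y_k)$ to functions. Let $\mathcal E_s$ be the infimum over $\mathcal A$ of the supremum over $f\in\cC_M$ of the error $\sup_{0\le t\le N-s}|f(t)-\mathcal A(\mathbf y)(t)|$. For bounded noise we also take the supremum over the noise. For random noise we use the expected error and measurable $\mathcal A$. The following reduction is standard in optimal recovery \cite{MR} and in minimax estimation.

\begin{lemma}\label{lem:opt}
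Let $m=2M<N$ and $\sigma>0$. For arbitrary noise with $|\epsilon_k|\le\sigma$ we have
\[
\sigma\Lambda_s\le\mathcal E_s\le2\sigma\Lambda_s .
\]
If the $\epsilon_k$ are independent and either all uniform on $[-\sigma,\sigma]$ or all $\mathcal N(0,\sigma^2)$, then
\[
\frac{\sigma\Lambda_s}{4N}\le\mathcal E_s\le\big(1+2\sqrt{2\log 2N}\big)\sigma\Lambda_s .
\]
\end{lemma}

\begin{proof}
The elements of $\cC_{2M}$ are exactly the differences $g=f-\tilde f$ with $f,\tilde f\in\cC_M$. Let $\|\cdot\|$ be the maximum norm on $[0,N-s]$.

1. If $|g_k|\le2\sigma$, the data $y_k=(f_k+\tilde f_k)/2$ can come from both functions. Hence one of the two errors is at least $\|g\|/2$. Conversely, any $\tilde f\in\cC_M$ with $|\tilde f_k-y_k|\le\sigma$ for all $k$ has error at most $2\sigma\Lambda_s$.

2. If $|g_k|\le\sigma/N$, the two distributions of $\mathbf y$ have total variation distance at most $\sum_k|g_k|/(2\sigma)\le1/2$. Thus the two expected errors add up to at least $\|g\|/2$. For the upper bound choose $\tilde f$, from a countable dense subset of $\cC_M$, so that $\max_k|\tilde f_k-y_k|$ is within $\sigma$ of its infimum. Then $|\tilde f_k-f_k|\le\sigma+2\max_\ell|\epsilon_\ell|$, and $\mathbb E\max_\ell|\epsilon_\ell|\le\sigma\sqrt{2\log2N}$.
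\end{proof}

The function $z\mapsto\cos(t\arccos z)$ is holomorphic in $\mathbb C\setminus(-\infty,-1]$. For $\phi\in[0,\theta]$ we define the \emph{cluster} at $\phi$ by
\[
\cP_m(\phi):=\operatorname{span}_{\mathbb R}\Big\{t\mapsto\partial_z^{\,\ell}\cos(t\arccos z)\big|_{z=\cos\phi}:\ 0\le \ell<m\Big\}.
\]
Replacing derivatives by divided differences with nodes in $[\cos\theta,1]$, we see that every element of $\cP_m(\phi)$ is a uniform limit on $[0,N]$ of elements of $\cC_m$. Such limits may therefore be admitted in \eqref{Lambda}.

\subsection{A sampling formula with rational remainder}

For $f=\sum_{j=1}^m\gamma_j\cos(\phi_j\,\cdot)\in\cC_m$ we introduce
\[
R(w):=\frac12\sum_{j=1}^m\sum_\pm\frac{\gamma_j\,\e^{\pm\ii\phi_j(N+1/2)}}{1-w\e^{\pm\ii\phi_j}},\qquad
F(w):=\sum_{k=1}^{2N}f_{N-k}\,w^{-k}.
\]
The poles of $R$ are simple and lie among the points $\e^{\pm\ii\phi_j}$. Since $f_{-1-k}=f_k$, the function $F$ involves only the given samples.

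\begin{lemma}\label{lem:formula}
We have
\begin{equation}\label{fe}
R(w)=-F(w)-w^{-2N-1}R(1/w),
\end{equation}
and for $|t|<N+\frac12$,
\begin{equation}\label{samp}
f(t)=\sum_{k=-N}^{N-1}f_k\,\frac{\sin\pi(t-t_k)}{\pi(t-t_k)}+\frac{(-1)^N\cos\pi t}{\pi}\int_0^1\big(r^{N-t}+r^{N+t}\big)R(-r)\frac{\dd r}{\sqrt r}.
\end{equation}
\end{lemma}

\begin{proof}
Geometric series give $R(w)=\sum_{k\ge0}f_{N+k}w^k$ for $|w|<1$ and $R(w)=-\sum_{k\ge1}f_{N-k}w^{-k}$ for $|w|>1$. Together with $f_{-N-1-\ell}=f_{N+\ell}$ this proves \eqref{fe}.

For $0<u<1$ and $|\phi|<\pi$ we have $\int_0^\infty r^{u-1}(1+r\e^{\ii\phi})^{-1}\dd r=\pi\e^{-\ii u\phi}/\sin\pi u$. Hence, as in Ramanujan's master theorem,
\[
f\big(N+\tfrac12-u\big)=\frac{\sin\pi u}{\pi}\int_0^\infty r^{u-1}R(-r)\dd r .
\]
By \eqref{fe}, the integral over $(1,\infty)$ equals
\[
\sum_{k=1}^{2N}\frac{(-1)^kf_{N-k}}{u-k}+\int_0^1r^{2N-u}R(-r)\dd r .
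\]
This is \eqref{samp} for $t=N+\frac12-u$. Both sides of \eqref{samp} are holomorphic in $|\re t|<N+\frac12$, so the formula holds there.
\end{proof}

For $w=\e^{\ii\pi k/N}$, the value $F(w)$ is the $k$-th DCT-II coefficient of the samples times a factor of modulus $2$, and $w^{2N}=1$. At these points \eqref{fe} is the rational structure used by ESPIRA in \cite{DPR}. We will use it away from the unit circle.

If $|f_k|\le1$ for $0\le k<N$, then \eqref{samp} yields
\begin{equation}\label{red}
\max_{0\le t\le N-s}|f(t)|\le\Sigma_N+\frac2\pi\int_0^1r^s\,|R(-r)|\frac{\dd r}{\sqrt r},
\end{equation}
where $\Sigma_N\le2N$ and $\Sigma_N=\mathcal O(\log2N)$.

\subsection{Averaging over the frequencies}

We call a harmonic function $D\ge0$ on $\mathbb D$ a \emph{barrier} for $\phi$ if $\e^{-D}$ extends continuously to $\overline{\mathbb D}$ and, with $r=|w|$,
\begin{equation}\label{barrier}
D(\bar w)=D(w),\qquad r\,\partial_rD\ge-N,\qquad \e^{-D(w)}=\mathcal O\big(|w-\e^{\ii\phi}|^m\big).
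\end{equation}
A barrier is designed for the case that all $m$ frequencies equal $\phi$. The next theorem shows that an average of barriers serves for arbitrary frequencies.

\begin{theorem}\label{thm:avg}
Let $f\in\cC_m$ have frequencies $\phi_1,\ldots,\phi_m$ and satisfy $|f_k|\le1$ for $0\le k<N$. Let $D_j$ be a barrier for $\phi_j$, and put $D=\frac1m\sum_{j=1}^mD_j$. Then
\begin{equation}\label{avg}
|R(w)|\le4\e N^2\,\e^{D(w)},\qquad w\in\mathbb D .
\end{equation}
\end{theorem}

\begin{proof}
1. Let $V=\e^{-D}$ on $\overline{\mathbb D}$ and $V(w)=|w|^{2N}V(1/\bar w)$ for $|w|\ge1$. Then $V(w)=\mathcal O(|w-\e^{\pm\ii\phi_j}|)$ near each pole of $R$, so $G:=|R|V$ is bounded near the poles.

We claim that $G$ is subharmonic off the poles. For $0<q<1$ put $V_q(w)=V(qw)$ for $|w|\le1$ and $V_q(w)=|w|^{2N}V(q/\bar w)$ for $|w|\ge1$. By \eqref{barrier}, $|w|^{-N}V(w)$ is nonincreasing along each radius of $\mathbb D$. Therefore
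\[
V_q(w)=\max\big\{V(qw),\,|w|^{2N}V(q/\bar w)\big\},\qquad q<|w|<1/q .
\]
Off the poles, $|R|V_q$ is thus locally a maximum of moduli of holomorphic functions, and it converges locally uniformly to $G$ as $q\to1$. This proves the claim.

2. Let $\rho=1+\frac1{2N}$ and $G_*=\max_{|w|=\rho}G(w)$. Finitely many points near which a subharmonic function is bounded do not affect the maximum principle. Hence $G\le G_*$ in $|w|\le\rho$. On $|w|=\rho$ we have $|F(w)|\le2N/\rho$ and $V(w)=\rho^{2N}V(1/w)\le\e$. So \eqref{fe} gives
\[
G(w)\le\frac{2\e N}{\rho}+\frac{G(1/w)}{\rho}\le\frac{2\e N+G_*}{\rho}.
\]
It follows that $G_*\le2\e N/(\rho-1)=4\e N^2$.
\end{proof}

\section{Noise amplification for arbitrary numbers of samples}

\subsection{Reduction to a single cluster}

Let $1\le m<N$ and $z_0=\cos\phi$. Among the real monic polynomials of degree $N-m$, let $p$ minimize $\max_{[-1,1]}|z-z_0|^m|p(z)|$. We normalize $Z_\phi(z):=c\,(z-z_0)^mp(z)$ by $c>0$ and $\max_{[-1,1]}|Z_\phi|=1$. By the alternation theorem there are points $-1\le\xi_0<\cdots<\xi_{N-m}\le1$ at which $|Z_\phi|=1$ and $p$ alternates in sign. In particular, all zeros of $Z_\phi$ lie in $[-1,1]$. We put
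\[
D_\phi(w):=-\log\Big|w^NZ_\phi\Big(\frac{w+w^{-1}}2\Big)\Big|,\qquad
I_\phi:=\int_0^1\e^{D_\phi(-r)}\frac{\dd r}{\sqrt r},\qquad I:=\sup_{0\le\phi\le\theta}I_\phi .
\]

\begin{theorem}\label{thm:cluster}
For all $1\le m<N$ and $0<\theta<\pi$,
\[
\frac{I}{80N}\le\Lambda(m,N,\theta)\le8N^2I .
\]
The lower bound remains true if the supremum in \eqref{Lambda} is taken only over the clusters $\cP_m(\phi)$, $0\le\phi\le\theta$.
\end{theorem}

\begin{proof}
1. The polynomial $w^NZ_\phi((w+w^{-1})/2)$ has real coefficients and is bounded by one in $\mathbb D$. Its $2N$ zeros $\zeta$ lie on the unit circle, and $r\partial_r\log|w-\zeta|=\re\frac{w}{w-\zeta}\le\frac12$ in $\mathbb D$. Hence $D_\phi$ is a barrier for $\phi$, and $I\ge2$. We apply Theorem \ref{thm:avg} with $D_j=D_{\phi_j}$ and use $\e^D\le\frac1m\sum_j\e^{D_j}$. Then \eqref{red} gives
\[
\Lambda\le2N+\frac{8\e}{\pi}N^2I\le8N^2I .
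\]

2. For the lower bound fix $\phi$, and write $Z=Z_\phi$ and $\xi_i=\cos x_i$ with $x_i\in[0,\pi]$. By Bernstein's inequality, the second derivative of $Z(\cos x)$ is bounded by $N^2$. So $|Z(\cos x)|\ge\frac12$ for $|x-x_0|\le1/N$. If $x_0>\pi-1/N$, we replace $x_0$ by $\pi-1/N$. No zero of $p$ is crossed, so the order of the points and the alternation are preserved. Now
\begin{equation}\label{nodes}
|Z(\xi_i)|\ge\frac12,\qquad\cos\frac{x_i}2\ge\sin\frac1{2N}\ge\frac1{\pi N},\qquad i=0,\ldots,N-m .
\end{equation}
Let $H(z)=c\,(z-z_0)^m\prod_i(z-\xi_i)$, which has degree $N+1$. In the partial fraction decomposition
\[
\frac{Z(z)}{H(z)}=\frac{p(z)}{\prod_i(z-\xi_i)}=\sum_i\frac{\lambda_i}{z-\xi_i},\qquad\lambda_i=\frac{Z(\xi_i)}{H'(\xi_i)},
\]
the $\lambda_i$ have sum one and, by alternation, equal signs. They are therefore positive, and
\begin{equation}\label{HZ}
|H(x)|\le(1-x)\,|Z(x)|,\qquad x<-1 .
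\end{equation}

3. Put $\psi_t(z)=\cos(t\arccos z)\sqrt{2/(1+z)}$. Let $g(t)$ be the residue of $\psi_t/H$ at $z_0$, and let $Q(t)$ be the sum of its residues at all zeros of $H$. By the Leibniz rule $g\in\cP_m(\phi)$, and by \eqref{nodes}
\[
|Q(t)-g(t)|\le\sum_i\frac{\lambda_i}{|Z(\xi_i)|\cos(x_i/2)}\le2\pi N,\qquad t\in\mathbb R .
\]
For $0\le k<N$, the function $\psi_{t_k}(\cos x)=\cos(t_kx)/\cos(x/2)$ is a polynomial in $\cos x$ of degree $k\le\deg H-2$. Hence $Q(t_k)=0$ and $|g_k|\le2\pi N$.

On the other hand, $\psi_N(z)=T_N(z)\sqrt{2/(1+z)}$ with the Chebyshev polynomial $T_N$, and $\psi_N/H=\mathcal O(|z|^{-3/2})$. We move the contour that defines $Q(N)$ onto the cut $(-\infty,-1]$, where $T_N/H$ has constant sign. Using \eqref{HZ} and substituting $x=-(r+r^{-1})/2$, we obtain
\[
|Q(N)|=\frac{\sqrt2}\pi\int_{-\infty}^{-1}\frac{|T_N(x)|\dd x}{|H(x)|\sqrt{-1-x}}
\ge\frac1\pi\int_0^1\frac{1+r^{2N}}{1+r}\,\e^{D_\phi(-r)}\frac{\dd r}{\sqrt r}\ge\frac{I_\phi}{2\pi}.
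\]
Let $\Lambda'$ be the supremum in \eqref{Lambda} over all clusters, so that $1\le\Lambda'\le\Lambda$. Then
\[
\frac{I_\phi}{2\pi}\le|g(N)|+2\pi N\le2\pi N(\Lambda'+1)\le4\pi N\Lambda' .
\]
Since $8\pi^2<80$, the assertion follows.
\end{proof}

\subsection{Explicit barriers}

The following function is known from the study of polynomials with a prescribed zero. In particular, part (c) of the next lemma goes back to Lachance, Saff and Varga \cite{LSV}. We include a proof for completeness.

For integers $0<\mu<2n$ put $\alpha=\mu/(2n)$ and
\[
S(w):=\sqrt{1+\frac{4\alpha^2w}{(1-w)^2}},\qquad U_{\mu,n}(w):=n\re\int_{-1}^w\frac{S(\zeta)-1}{\zeta}\dd\zeta,\qquad w\in\mathbb D .
\]
The Koebe function $w/(1-w)^2$ omits $(-\infty,-\frac14]$, so we can take $\re S>0$. Further, let
\[
\eta(\alpha):=(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)=\alpha^2+\mathcal O(\alpha^4).
\]

\begin{lemma}\label{lem:U}
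The function $U=U_{\mu,n}$ has the following properties.
\begin{enumerate}
\item[(a)] $U(\bar w)=U(w)$, and $U(w)+\mu\log|1-w|$ extends continuously to $\overline{\mathbb D}$. The function $U$ is the Poisson integral of its boundary values $U(\e^{\ii x})$. These are nonnegative, vanish for $2\arcsin\alpha\le|x|\le\pi$, and have mean value $U(0)=n\eta(\alpha)$.
\item[(b)] $r\partial_rU\ge-n$ and $|r\partial_rU|\le\dfrac{\mu^2|w|}{n|1-w|^2}$. If $\re w\le0$, then $\partial_rU\le0$.
\item[(c)] Let $H$ be a polynomial of degree at most $2n$ with a zero of order at least $\mu$ at $1$, and let $|H|\le1$ on the unit circle. Then $|H|\le\e^{-U}$ on $\overline{\mathbb D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The symmetry is clear. The function $S$ is continuous on $\overline{\mathbb D}\setminus\{1\}$. Near $1$ it equals $\sqrt{(1-w)^2+4\alpha^2w}/(1-w)$ and has a simple pole with residue $-2\alpha$. This gives the continuity statement, and with it the Poisson representation.

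On the circle, $S^2=1-\alpha^2/\sin^2(x/2)$ and $\partial_xU(\e^{\ii x})=-n\im S$. On the arc $\Gamma$ given by $2\arcsin\alpha\le|x|\le\pi$, the function $S$ is real, so $U=0$ there. For $0<x<2\arcsin\alpha$ it is purely imaginary with $\im S>0$, because the Koebe function maps the upper half disk into the upper half plane. Thus $U(\e^{\ii x})\ge0$. Finally,
\[
U(0)=n\int_0^\infty\Big(1-\sqrt{1-\alpha^2\cosh^{-2}(y/2)}\Big)\dd y .
\]
The integral vanishes for $\alpha=0$. The substitution $\tau=\tanh(y/2)$ shows that its derivative in $\alpha$ is $2\alpha\int_0^1(1-\alpha^2+\alpha^2\tau^2)^{-1/2}\dd\tau=\log\frac{1+\alpha}{1-\alpha}=\eta'(\alpha)$.

(b) We have $r\partial_rU=n(\re S-1)$ and $|S-1|\le|S^2-1|$. If $\re w\le0$ and $w\ne0$, then $\re\frac{(1-w)^2}{w}\le-2$. Hence $|S^2-(1-\alpha^2)|\le\alpha^2$, and so $|S|\le1$.

(c) The radial derivative of $U+n\log|w|$ vanishes on the circle outside $\Gamma\cup\{1\}$. By reflection, $U(w):=U(1/\bar w)-2n\log|w|$ for $|w|>1$ extends $U$ harmonically to $\mathbb C\setminus(\Gamma\cup\{1\})$. In this domain $\log|H|+U$ is subharmonic and bounded above, also near $1$ and $\infty$. It is at most $0$ on $\Gamma$, so the maximum principle applies.
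\end{proof}

For every $\phi$ and $m<N$, Lemma \ref{lem:U} shows that
\begin{equation}\label{bar1}
\tfrac12U_{2m,N}(w\e^{-\ii\phi})+\tfrac12U_{2m,N}(w\e^{\ii\phi})
\end{equation}
is a barrier for $\phi$. If $N\ge4m$ and $\sin^2\phi\ge m/N$, there is a second barrier,
\begin{equation}\label{bar2}
U_{m,n}(w\e^{-\ii\phi})+U_{m,n}(w\e^{\ii\phi}),\qquad n=N-2m .
\end{equation}
Indeed, every $w$ has distance at least $\sin\phi$ from one of the points $\e^{\pm\ii\phi}$. By Lemma \ref{lem:U}(b), $r\partial_r$ applied to \eqref{bar2} is at least $-n-m^2/(n\sin^2\phi)\ge-n-2m=-N$.

\begin{corollary}\label{cor:half}
For $1\le m<N$ and $0<\theta\le\pi/2$,
\[
\frac{\e^{N\eta(m/N)}}{220\,N^{3/2}}\le\Lambda(m,N,\theta)\le16N^2\,\e^{N\eta(m/N)} .
\]
The lower bound holds for all $0<\theta<\pi$.
\end{corollary}

\begin{proof}
Let $U=U_{2m,N}$. For $\phi\le\pi/2$ the points $-r\e^{\pm\ii\phi}$ lie in the left half disk. By Lemma \ref{lem:U}(b), the barrier \eqref{bar1} is at most $U(0)=N\eta(m/N)$ on $(-1,0]$. Now \eqref{avg} and \eqref{red} give the upper bound.

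By Lemma \ref{lem:U}(c) we have $D_0\ge U$, and by (b), $U(-r)\ge U(0)-4Nr$. Integration over $0<r<1/(4N)$ gives $I_0\ge N^{-1/2}\e^{U(0)-1}$, and Theorem \ref{thm:cluster} applies.
\end{proof}

\begin{remark}
The lower bound comes from $\cP_m(0)$, the space of even polynomials of degree less than $2m$, and is of the type studied in \cite{CR,Rak}. The upper bound says that, for $h\le\pi/(2K)$, no choice of frequencies is worse than polynomials by more than a power of $N$. For $m=2M$ and $N=2M+1$ we have $\e^{N\eta(m/N)}=(2-1/N)^{2N-1}/N$, which is of order $16^M/M$.
\end{remark}

\section{Exact asymptotics}

In this section $\theta\in(0,\pi)$ is fixed, and $(m,N)$ runs through a sequence with
\begin{equation}\label{regime}
m\to\infty,\qquad\frac Nm\to\infty,\qquad\frac{\log\log N}{\log m}\to0 .
\end{equation}
We put $L:=m^2/N+\log m$. The Poisson kernel for the point $-r$ is
\[
P_r(x):=\frac{1-r^2}{1+2r\cos x+r^2}.
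\]
It is nondecreasing in $x\in[0,\pi]$. For every $\theta'<\pi$ it is bounded and Lipschitz continuous in $(r,x)\in[0,1]\times[-\theta',\theta']$, and it vanishes there for $r=1$. We define
\begin{equation}\label{Phi}
\Phi(r):=\frac{m^2}N\max\Big\{P_r(0),\,\frac12P_r(\theta)\Big\}+\frac{\log m}{2\pi}\int_0^\theta P_r(x)\dd x .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\theta<\pi$ be fixed and assume \eqref{regime}. Then, uniformly for integers $0\le s<N$,
\[
\log\Lambda_s(m,N,\theta)=\max_{0\le r\le1}\big(\Phi(r)+s\log r\big)+o(L),
\]
where $0\cdot\log0:=0$.
\end{theorem}

The maximum is nonnegative, since $\Phi(1)=0$. In the two parts of the proof, $m$ is sufficiently large, and all error terms are uniform in $f$, $r$ and $s$.

\subsection{Proof of the upper bound}

Let $f\in\cC_m$ with $|f_k|\le1$ for $0\le k<N$. By \eqref{red} and $\log\log N=o(L)$, it suffices to show that
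\begin{equation}\label{goal}
\log|R(-r)|\le\Phi(r)+o(L),\qquad0\le r\le1 .
\end{equation}
Theorem \ref{thm:avg} will give the first term of $\Phi$. Most of the work consists in replacing its factor $N^2$ by the correct power of $m$.

1. \emph{Choice of the barriers.} We take \eqref{bar1} for $D_j$ if $\sin^2\phi_j<m/N$. In this case $\phi_j=o(1)$, since $\phi_j\le\theta$. Otherwise we take \eqref{bar2}. By Lemma \ref{lem:U}(a), the boundary values of $D_j$ are supported within distance $o(1)$ of $\e^{\pm\ii\phi_j}$. Their mean value is $(1+o(1))m^2/N$ in the first case and $(1+o(1))m^2/(2N)$ in the second. As $P_r(\phi_j)\le P_r(\theta)$, the average $D$ satisfies
\begin{equation}\label{Dneg}
D(-r)\le\frac{m^2}N\Big(\max\Big\{P_r(0),\frac12P_r(\theta)\Big\}+o(1)\Big).
\end{equation}
The boundary values of $D$ are supported on an arc $\Omega=\{\e^{\ii x}:|x|\le\theta+o(1)\}$. Therefore
\begin{equation}\label{Dfar}
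D(w)\le\frac{2m^2}{N\operatorname{dist}(w,\Omega)^2},\qquad w\in\mathbb D .
\end{equation}

2. \emph{A larger circle.} Put $a=1/m+2(\log N)/N$ and $\rho=\e^a$. Then $a\to0$, and $ma=o(L)$ because $\log N=o(m)$. By \eqref{fe} and \eqref{avg},
\begin{equation}\label{out1}
|R(w)|\le|F(w)|+4\e N^2|w|^{-2N}\e^{D(1/w)},\qquad|F(w)|\le\frac1{|w|-1},\qquad|w|>1 .
\end{equation}
Since $\rho^{2N}\ge N^4$, this implies
\begin{equation}\label{out2}
|R(w)|\le|F(w)|+\e^{D(1/w)},\qquad|F(w)|\le m,\qquad|w|\ge\rho .
\end{equation}
The function $R(\rho z)$ has at most $2m$ poles $z_\nu$, all on the arc $\rho^{-1}\Omega$. Let $B(z)=\prod_\nu\frac{z-z_\nu}{1-\bar z_\nu z}$. For $|z|\le1$,
\begin{equation}\label{blaschke}
-\log|B(z)|=\frac12\sum_\nu\log\Big(1+\frac{(1-|z|^2)(1-\rho^{-2})}{|z-z_\nu|^2}\Big)\le\frac{2ma}{\operatorname{dist}(z,\rho^{-1}\Omega)^2}.
\end{equation}
The function
\[
v(z):=\log|R(\rho z)B(z)|-D(z/\rho)
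\]
is subharmonic in a neighborhood of $\overline{\mathbb D}$. For $|z|=1$ we have $D(1/(\rho z))=D(z/\rho)\ge0$, so \eqref{out2} gives
\begin{equation}\label{vbd}
v(z)\le\log\big(1+|F(\rho z)|\big),\qquad|z|=1 .
\end{equation}
In particular, $v\le\log(1+m)$ on $\overline{\mathbb D}$.

3. \emph{The boundary values outside the band.} Fix $0<\delta<\min\{1,(\pi-\theta)/2\}$. We claim that
\begin{equation}\label{gap}
v(\zeta)\le o(L)\qquad\text{uniformly for }\zeta=\e^{\ii x},\ \theta+\delta\le|x|\le\pi .
\end{equation}
Put $b=\delta/10$, and let $\Delta$ be the closed disk with center $(1+b)\zeta$ and radius $2b$. For $z\in\Delta$, the distance of $z$ from $\rho^{-1}\Omega$ is at least $\delta/4$. The same holds for the distances of $z/\rho$ and $1/(\rho z)$ from $\Omega$. Thus $R(\rho z)$ is holomorphic on $\Delta$, and
\[
\log|R(\rho z)|\le C_\delta L,\qquad z\in\Delta,
\]
with $C_\delta$ depending only on $\delta$. For $|z|\le1$ this follows from $v\le\log(1+m)$, \eqref{Dfar} and \eqref{blaschke}. For $|z|\ge1$ it follows from \eqref{out2} and \eqref{Dfar}.

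Now fix $0<\tau<b/2$. The concentric disk of radius $b-\tau$ lies in $|z|\ge1+\tau$. There $D(1/(\rho z))=\mathcal O(m^2/N)=o(N)$, so \eqref{out1} gives $|R(\rho z)|\le1+1/\tau$ for large $m$. Hadamard's three circles theorem with the radii $b-\tau$, $b$, $2b$ yields
\[
v(\zeta)\le\log|R(\rho\zeta)|\le\log\Big(1+\frac1\tau\Big)+C_\delta L\,\frac{\log(b/(b-\tau))}{\log2}.
\]
We divide by $L$, let $m\to\infty$, and then let $\tau\to0$. This proves \eqref{gap}.

4. \emph{The boundary values inside the band.} For $|x|\le\theta+\delta$ we use \eqref{vbd} in the form
\[
v(\e^{\ii x})\le\frac12\log m+\frac{|F(\rho\e^{\ii x})|}{\sqrt m}.
\]
By Parseval's identity, the mean value of $|F(\rho\e^{\ii x})|^2$ is at most $\sum_{k\ge1}\rho^{-2k}\le m/2$. The kernel $P_r$ is bounded on this arc. Hence the Poisson inequality for $v$ and \eqref{gap} give
\[
v(-r)\le\frac{\log m}{2\pi}\int_0^{\theta+\delta}P_r(x)\dd x+o(L),\qquad0\le r<1 .
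\]
Finally,
\[
\log|R(-r)|=v(-r/\rho)-\log|B(-r/\rho)|+D(-r/\rho^2).
\]
The middle term is $o(L)$ by \eqref{blaschke}. With \eqref{Dneg} and the Lipschitz continuity of $P_r$ we get $\log|R(-r)|\le\Phi(r)+C\delta\log m+o(L)$, where $C$ depends only on $\theta$. Since $\delta$ is arbitrary, \eqref{goal} follows. \qed

\subsection{Proof of the lower bound}

We spend most of the $m$ terms on a cluster and select the others at random, by Maurey's empirical method \cite{Pis}. The resulting linear problem is estimated with an outer function, as in Szeg\H{o}'s theorem on prediction \cite{GS}. Put
\[
m_2=\Big\lfloor\frac m{\log m}\Big\rfloor,\qquad m_1=m-m_2,\qquad A=\sqrt{\frac{m_2}{2\log(2N+3)}},\qquad t^*=N-s .
\]
By \eqref{regime} we have $m_1\sim m$ and $\log A\sim\frac12\log m$. Fix $\phi\in\{0,\theta\}$. Note that $\Lambda_s<\infty$ by the upper bound.

1. \emph{Random frequencies.} Let $g(t)=\sum_j\nu_j\cos(x_jt)$ be a nonzero finite sum of any length, with distinct $x_j\in[0,\theta]$. We draw the function $\|\nu\|_1\operatorname{sgn}(\nu_j)\cos(x_jt)$ with probability $|\nu_j|/\|\nu\|_1$, and let $\tilde g\in\cC_{m_2}$ be the average of $m_2$ independent draws. By Hoeffding's inequality, for each $t$,
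\[
\mathbb P\Big(|\tilde g(t)-g(t)|>\frac{\|\nu\|_1}A\Big)\le2\exp\Big(-\frac{m_2}{2A^2}\Big)=\frac2{2N+3}.
\]
So for some $\tilde g$ the deviation is at most $\|\nu\|_1/A$ at all $N+1$ points $t_0,\ldots,t_{N-1},t^*$. For $u\in\cP_{m_1}(\phi)$, the function $u+\tilde g$ is a limit of elements of $\cC_m$. Using $\Lambda_s\ge1$, we conclude that
\begin{equation}\label{primal}
|(u+g)(t^*)|\le\Lambda_s\Big(\max_{0\le k<N}|(u+g)(t_k)|+\frac2A\|\nu\|_1\Big).
\end{equation}
This also holds for $g=0$.

2. \emph{Duality.} By \eqref{primal}, the value $(u+g)(t^*)$ is a linear functional of the pair $\big(((u+g)(t_k))_k,\,\nu\big)$. It has norm at most $\Lambda_s$ with respect to $\|\cdot\|_\infty+\frac2A\|\cdot\|_1$. The Hahn--Banach theorem provides real numbers $c_k$ with $\sum_k|c_k|\le\Lambda_s$ such that
\[
\Big|(u+g)(t^*)-\sum_{k=0}^{N-1}c_k(u+g)(t_k)\Big|\le\frac{2\Lambda_s}A\|\nu\|_1
\]
for all $u$ and $g$. Consider the even function
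\[
E(x):=\cos(t^*x)-\sum_{k=0}^{N-1}c_k\cos(t_kx).
\]
Clearly $|E|\le2\Lambda_s$ on $\mathbb R$. Taking $u=0$ and a single cosine for $g$, we get $|E|\le2\Lambda_s/A$ on $[-\theta,\theta]$. Taking $g=0$, we see that $E(\arccos z)$ has a zero of order at least $m_1$ at $\cos\phi$. Thus $E$ has a zero of order at least $\mu$ at $\phi$, where $\mu=2m_1$ for $\phi=0$ and $\mu=m_1$ for $\phi=\theta$.

3. \emph{A majorant for $E$.} The function $\e^{2\ii Nx}E(\phi+2x)$ is a polynomial of degree at most $4N$ in $\e^{\ii x}$. By Lemma \ref{lem:U}(c),
\[
|E(x)|\le2\Lambda_s\,\e^{-W_1(x)},\qquad W_1(x):=U_{\mu,2N}\big(\e^{\ii(|x|-\phi)/2}\big),\qquad|x|\le\pi .
\]
The support $J$ of $W_1$ lies within distance $o(1)$ of $\pm\phi$. Each of its components contributes $2U_{\mu,2N}(1\cdot0)=4N\eta(\mu/(4N))\sim\mu^2/(4N)$ to the mean value of $W_1$ over $[-\pi,\pi]$. There is one component for $\phi=0$, and there are two for $\phi=\theta$. So this mean value is asymptotic to $m^2/N$ and $m^2/(2N)$, respectively.

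Let $W=W_1$ on $J$, $W=\log A$ on $[-\theta,\theta]\setminus J$, and $W=0$ elsewhere in $[-\pi,\pi]$. Then $W$ is even and nonnegative, $|E|\le2\Lambda_s\e^{-W}$, and
\begin{equation}\label{PW}
\frac1{2\pi}\int_{-\pi}^\pi W(x)P_r(x)\dd x=\Phi_\phi(r)+o(L).
\end{equation}
Here $\Phi_0$ and $\Phi_\theta$ are obtained from \eqref{Phi} by keeping the first and the second entry of the maximum, respectively. In particular $\Phi=\max\{\Phi_0,\Phi_\theta\}$.

4. \emph{An outer function.} For every bounded holomorphic function $Y$ on $\mathbb D$,
\begin{equation}\label{ident}
\int_{-\pi}^\pi E(x)\,\e^{\ii(N+1/2)x}\,Y(\e^{\ii x})\dd x=(-1)^s\int_0^1\big(r^s+r^{2N-s}\big)Y(-r)\frac{\dd r}{\sqrt r}.
\end{equation}
To see this, let first $Y(w)=w^j$ with $j\ge0$. The terms $\cos(t_kx)$ produce only positive integer frequencies and integrate to zero. The term $\cos(t^*x)$ gives
\[
(-1)^{j+s}\Big(\frac1{j+s+\frac12}+\frac1{j+2N-s+\frac12}\Big),
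\]
which is the right side of \eqref{ident}. The general case follows from Fej\'er means and dominated convergence.

For $\ell>0$ we choose
\[
Y(w)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{\e^{\ii x}+w}{\e^{\ii x}-w}\,\min\{W(x),\ell\}\dd x\Big).
\]
This function is bounded, positive on $(-1,1)$, and satisfies $|EY|\le2\Lambda_s$ almost everywhere on the circle. Letting $\ell\to\infty$, we obtain from \eqref{ident} and \eqref{PW}
\begin{equation}\label{low}
4\pi\Lambda_s\ge\e^{-o(L)}\int_0^1r^s\,\e^{\Phi_\phi(r)}\dd r .
\end{equation}

5. Let $r_0$ maximize $\Phi(r)+s\log r$, and choose $\phi$ with $\Phi_\phi(r_0)=\Phi(r_0)$. The function $\Phi_\phi$ has Lipschitz constant $\mathcal O(L)$ and vanishes at $1$. If $r_0\le1-1/L$, we restrict the integral in \eqref{low} to $[r_0,r_0+1/L]$ and obtain the lower bound. Otherwise the maximum is $\mathcal O(1)$, and $\Lambda_s\ge1$ suffices. This completes the proof of Theorem \ref{thm:main}. \qed

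\subsection{Consequences for the reconstruction problem}

\begin{corollary}\label{cor:rates}
Let $0<\theta<\pi$ be fixed, let $m=2M$, and assume \eqref{regime}.
\begin{enumerate}
\item[(a)] If $\theta\le5\pi/6$, then
\[
\log\Lambda\sim\frac{4M^2}N+\frac\theta{2\pi}\log M .
\]
\item[(b)] If $N=o(M^2/\log M)$, then $\log\Lambda\sim\kappa(\theta)M^2/N$, where
\[
\kappa(\theta)=\begin{cases}4,&\theta\le5\pi/6,\\ 2/\sin\theta,&\theta>5\pi/6.\end{cases}
\]
In this case $\log(\mathcal E_0/\sigma)\sim\kappa(\theta)M^2/N$ for each of the three noise models in Lemma \ref{lem:opt}.
\item[(c)] If $M^2/\log M=o(N)$, then $\Lambda=M^{\theta/(2\pi)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $P_0=1$ and $P_r(0)\le1$. Since $P_r$ is nondecreasing on $[0,\pi]$ with integral $\pi$, also $\int_0^\theta P_r(x)\dd x\le\theta$. With $r=\e^{-y}$,
\begin{equation}\label{Py}
P_r(x)=\frac{\sinh y}{\cosh y+\cos x}.
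\end{equation}
Hence $\max_rP_r(\theta)=1$ for $\theta\le\pi/2$. For $\theta>\pi/2$ the maximum is attained at $\cosh y=-1/\cos\theta$ and equals $1/\sin\theta$. So $\frac12\max_rP_r(\theta)\le1$ exactly if $\theta\le5\pi/6$, and then both terms of $\Phi$ are maximal at $r=0$. The statements on $\Lambda$ now follow from Theorem \ref{thm:main} with $s=0$. In (b) we have $\log N=\mathcal O(\log M)=o(M^2/N)$, so the factors in Lemma \ref{lem:opt} are negligible.
\end{proof}

The last corollary answers the third problem of the introduction.

\begin{corollary}\label{cor:layer}
Let $0<\theta<\pi$ be fixed, assume \eqref{regime}, and put
\[
s^*:=\frac{m^2}{2N}\max\Big\{1,\frac1{1+\cos\theta}\Big\}+\frac{\tan(\theta/2)}{2\pi}\log m .
\]
If $s\ge s^*$, then $\log\Lambda_s=o(L)$. If $s\le(1-\delta)s^*$ for a fixed $\delta\in(0,1)$, then $\log\Lambda_s\ge cL$ for large $m$, where $c>0$ depends only on $\delta$ and $\theta$.
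\end{corollary}

\begin{proof}
By \eqref{Py}, the product $(1+\cos x)P_r(x)$ is nondecreasing in $\cos x$. It is therefore at most $2\tanh(y/2)\le y$. Since $\int_0^\theta(1+\cos x)^{-1}\dd x=\tan(\theta/2)$, we get $\Phi(\e^{-y})\le s^*y$, which proves the first claim.

As $y\to0$, the quotient $(1+\cos x)P_r(x)/y$ tends to one, uniformly in $x\in[0,\theta]$. Hence $\Phi(\e^{-y})\ge(1-\delta/2)s^*y$ for some $y>0$ depending only on $\delta$ and $\theta$. As $s^*$ is of order $L$, Theorem \ref{thm:main} gives the second claim.
\end{proof}

\section{Conclusions}

We have determined the limits of stable reconstruction for the cosine model of \cite{DPR}, with the error measured in the maximum norm and without separation of the frequencies. For every $N>2M$ and $Kh<\pi$, the optimal amplification of noise is given, up to powers of $N$, by the single-cluster quantity $I$ of Theorem \ref{thm:cluster}.

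For fixed $Kh$, bounded noise and the range \eqref{regime}, the conclusions are as follows. The amplification is bounded by a power of $M$ exactly when $N$ is at least of order $M^2/\log M$. At the step size $h=5\pi/(6K)$ the worst cluster moves from frequency $0$ to frequency $K$. Taking more samples does not reduce the amplification below $M^{Kh/(2\pi)+o(1)}$, whereas for polynomials of degree $n$ it is bounded once $N\ge n^2$. To leading order, both effects are confined to the last $s^*$ sampling intervals.

The lower bounds hold for every algorithm. The upper bounds for bounded noise are attained, up to a factor $2$, by any $M$-term cosine sum that fits the data to within the noise level. We have not shown that ESPRIT or ESPIRA find such a fit. For random noise, Lemma \ref{lem:opt} loses a power of $N$, so the exponent $Kh/(2\pi)$ is established only for worst-case bounded noise.

\end{document}
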